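\documentclass{article}
\usepackage[letterpaper,margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\odd}{odd}
\DeclareMathOperator{\conv}{conv}

\title{A Short Proof of the Quantum Speedup for\\ Projection-Free Sparse Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He and Lui showed that a smooth convex function can be minimized to precision $\varepsilon$ over the $\ell_1$ ball of $\R^d$ with $\tilde O(\sqrt d/\varepsilon)$ quantum queries to its values. We give a one-page proof that quotes no earlier theorem. Each round compares the values of the function at the candidate iterates, so no gradient is estimated. The best candidate is found by Grover runs whose lengths are fixed in advance, so neither exponential search nor an expected-time analysis is needed. The argument halves the number of rounds, and three more lines cover the original finite-difference rule. Separately, we give elementary proofs of their $O(1/\varepsilon)$ query bound for Lipschitz functions and of a bound that implies both of their time bounds for the nuclear norm ball.
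\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\cD} f(x),
\end{equation}
where $f$ is smooth and convex and $\cD$ is a high-dimensional convex set that promotes sparsity. The basic example is the $\ell_1$ ball, the feasible set of the Lasso. The Frank-Wolfe (FW) method \cite{FW,Jaggi} stays feasible without projecting, by moving toward one vertex of $\cD$ in each round. Most of its work goes into choosing that vertex among $2d$ candidates.

Quantum search speeds up this choice. Chen and de Wolf \cite{CdW} showed this for the Lasso, and He and Lui \cite{HL} treated a general objective given by a function value oracle. Their main theorem \cite[Theorem 1]{HL} reaches precision $\varepsilon$ with probability $1-p$ in $4C_f/\varepsilon-2$ rounds, with $O(\sqrt d\log\frac{C_f}{p\varepsilon})$ queries per round. Here $C_f$ is the curvature of $f$.

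Both papers estimate gradient components, select one by quantum minimum finding, and carry the estimation error through the FW recursion. The speedup itself comes from the theorem of D\"urr and H{\o}yer \cite{DH}, which rests on the exponential search of Boyer, Brassard, H{\o}yer and Tapp \cite{BBHT}. This leads to our question:

\medskip
\textit{Does the speedup follow directly from convexity and the Grover rotation?}
\medskip

\textbf{Contributions.} It does. Table \ref{tab:compare} compares the two proofs.

For the vector domain:
\begin{itemize}
\item We prove the main theorem of \cite{HL} from first principles (Theorem \ref{thm:main}). The whole proof is Appendices \ref{pf:fw}--\ref{pf:main}, and it also covers the simplex (Theorem \ref{thm:atoms}).
\item Two observations shorten it. First, the oracle can evaluate $f$ at each candidate iterate, and the best candidate is at least as good as the FW step. Second, minimum finding never has to handle an unknown number of solutions. Suppose fewer than $2R$ candidates beat the current one. Either fewer than $R$ do, and the bound has already halved, or their number is known within a factor of two, and a Grover run of fixed length halves the bound with constant probability.
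\item We also reprove the constant number of queries per round of \cite[Theorem 5]{HL} (Theorem \ref{thm:jordan}).
\end{itemize}

For the matrix domain:
\begin{itemize}
\item We compute the update direction for the nuclear norm ball in time $\tilde O(\sqrt r\,\sigma_1^2d/\varepsilon^2)$, where $r$ and $\sigma_1$ are the rank and the top singular value of the gradient (Theorem \ref{thm:matrix}). This gives the guarantees of \cite[Theorems 3 and 4]{HL} with a single subroutine, different from theirs. The main theorem does not use this part.
\end{itemize}

Several ideas below are old. Choosing a vertex by function values is the relaxed greedy method of Jones \cite{Jones} and Barron \cite{Barron}, extended to smooth convex objectives by Zhang \cite{Zhang}. DeVore and Temlyakov \cite{DT} analyze it, as we do, by comparison with the gradient step. Keeping the best element seen and searching for a better one is the idea of \cite{DH}. Progress by constant fractions appears in \cite{DHHM}, and predetermined run lengths in \cite{BBW}. The statement of our minimum finding lemma is known from \cite{DH}; what we add is its short proof, which we have not seen elsewhere. Combining \cite{Zhang} with \cite{DH} would remove the first row of Table \ref{tab:compare}, but would leave the last two, where most of the work lies.

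Section \ref{sec:pre} sets up the problem. Sections \ref{sec:vec} and \ref{sec:mat} treat vectors and matrices, and Section \ref{sec:end} concludes. Appendix \ref{app:ext} contains the Lipschitz case and Appendix \ref{app:proofs} all proofs.

\begin{table}[t]
\centering
\caption{Steps in the proof of the main theorem. Both proofs use the Grover rotation.}\label{tab:compare}
\small
\begin{tabular}{|p{2.9cm}|p{7.3cm}|p{4.5cm}|}
\hline
\textbf{Step} & \textbf{In \cite{HL} and the results it quotes} & \textbf{Here}\\
\hline
Scoring a vertex & Finite-difference error bound, gradient circuit, stability of the maximizer, choice of spacing & One value of $f$\\
\hline
Convergence & Induction with an estimation error & A telescoping sum\\
\hline
Finding a better vertex & Random run lengths, a trigonometric average, expected cost before and after a critical length \cite{BBHT} & A run of fixed length\\
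\hline
Finding the best vertex & Probability of visiting each rank, expected total cost, time-out, repetition \cite{DH} & A union bound over halvings\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and Assumptions}

We keep the setting of \cite{HL}. Unmarked norms are Euclidean.

\begin{assumption}\label{as:f}
The set $\cD$ is compact and convex. The function $f$ is convex on the ambient space and has an $L$-Lipschitz gradient.
\end{assumption}

Fix a minimizer $x^*$ of \eqref{eq:problem} and put $h(x)=f(x)-f(x^*)$. The curvature $C_f$ is the least constant with
\begin{equation}\label{eq:curv}
f(x+\gamma(s-x))\le f(x)+\gamma\ip{\nabla f(x),s-x}+\tfrac12\gamma^2C_f
\qquad(x,s\in\cD,\ \gamma\in[0,1]).
\end{equation}
Any positive upper bound may be used in its place. For $a\ge1$, let $\odd(a)$ be the largest odd integer not exceeding $a$, so that $a/3<\odd(a)\le a$.

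\subsection{The Classical Frank-Wolfe Step}

Every algorithm below starts at an arbitrary $x_0\in\cD$. For $t=0,\dots,T-1$ it chooses $s_t\in\cD$ and sets
\begin{equation}\label{eq:update}
x_{t+1}=(1-\gamma_t)x_t+\gamma_ts_t,\qquad\gamma_t=\frac2{t+2}.
\end{equation}
We use the standard FW calculation (cf.\ \cite{Jaggi}) in the following form, proved in Appendix \ref{pf:fw}.

\begin{lemma}\label{lem:fw}
(a) For $x,s\in\cD$ and $\gamma\in[0,1]$,
\[
h((1-\gamma)x+\gamma s)\le(1-\gamma)h(x)+\gamma\ip{\nabla f(x),s-x^*}+\tfrac12\gamma^2C_f .
\]
(b) Let $K\ge0$ and $T\ge1$. If real numbers $h_t$ satisfy $h_{t+1}\le(1-\gamma_t)h_t+\frac12\gamma_t^2K$ for $0\le t<T$, then $h_T\le2K/(T+2)$.
\end{lemma}

\section{Quantum Frank-Wolfe over Vectors}\label{sec:vec}

\subsection{The Sparsity Constraint}

Let $\cD=\{x:\norm x_1\le1\}$. It is the convex hull of the $2d$ atoms $\cA=\{\pm e_1,\dots,\pm e_d\}$.

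\textbf{Access model.} As in \cite{HL}, registers hold numbers exactly, and we count oracle calls.

\begin{assumption}\label{as:oracle}
We can apply the unitary $U_f:\ket x\ket a\mapsto\ket x\ket{a+f(x)}$.
\end{assumption}

Negating $a$ before and after a call implements $U_f^{-1}$.

\textbf{Minimum finding.} The only quantum fact we need is the Grover rotation \cite{Grover,BBHT,BHMT}, whose proof is recalled in Appendix \ref{pf:rot}.

\begin{lemma}[Grover rotation]\label{lem:rot}
Let $\psi$ be a unit vector and $\Pi$ an orthogonal projector, with $\norm{\Pi\psi}=\sin\theta$ and $\theta\in[0,\pi/2]$. Let $W=(2\psi\psi^\dagger-I)(I-2\Pi)$. For every odd $q\ge1$,
\[
\Pi\,W^{(q-1)/2}\psi=\frac{\sin q\theta}{\sin\theta}\,\Pi\psi,
\]
where the ratio is read as $q$ if $\theta=0$.
\end{lemma}

\begin{algorithm}[ht]
\caption{Minimum finding with a fixed schedule}\label{alg:min}
\begin{algorithmic}[1]
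\State \textbf{Input:} a score $\phi:\cA\to\R$ on a set of size $N$, and $\delta\in(0,1)$.
\State Let $y$ be any element of $\cA$, and let $\psi$ be the uniform superposition over $\cA$.
\For{$j=\lfloor\log_2N\rfloor,\dots,1,0$}
\State Set $q_j=\odd(\sqrt{N/2^j})$ and $n_j=\lceil20(j+1+\ln(1/\delta))\rceil$.
\For{$n_j$ trials}
\State Let $\Pi$ project onto $\{s:\phi(s)<\phi(y)\}$. Prepare $W^{(q_j-1)/2}\psi$ and measure it.
\State If the outcome has a smaller score than $y$, make it the new $y$.
\EndFor
\EndFor
\State \textbf{Output:} $y$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Minimum finding]\label{lem:min}
Algorithm \ref{alg:min} evaluates $\phi$ at most $O(\sqrt N\log(2/\delta))$ times and returns a minimizer of $\phi$ with probability at least $1-\delta$.
\end{lemma}

The proof is in Appendix \ref{pf:min}.

\textbf{Convergence analysis.} We score an atom by the value it would produce:
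\begin{equation}\label{eq:greedy}
\phi_t(s)=f((1-\gamma_t)x_t+\gamma_ts).
\end{equation}
To cover the algorithm of \cite{HL} as well, we also allow its score, with its own spacing:
\begin{equation}\label{eq:fd}
\phi_t(\pm e_i)=\pm\frac{f(x_t+\sigma_te_i)-f(x_t)}{\sigma_t},\qquad\sigma_t=\frac{C_f}{\sqrt d\,L(t+2)}.
\end{equation}
Either score is evaluated in superposition with $O(1)$ calls to $U_f$: shift one entry of a known vector, query, and uncompute. The two circuits thus use the same registers and the same kind of gates.

\begin{algorithm}[ht]
\caption{Quantum Frank-Wolfe over a finite set of atoms}\label{alg:fw}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\cD$, a number of rounds $T\ge1$, and $p\in(0,1)$.
\For{$t=0,\dots,T-1$}
\State Obtain $s_t$ from Algorithm \ref{alg:min} with score $\phi_t$ and $\delta=p/T$. Update by \eqref{eq:update}.
\EndFor
\State \textbf{Output:} $x_T$.
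\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
Under Assumptions \ref{as:f} and \ref{as:oracle}, Algorithm \ref{alg:fw} on the $\ell_1$ ball makes $O(\sqrt d\log(2T/p))$ calls to $U_f$ per round. With probability at least $1-p$,
\[
f(x_T)-f(x^*)\le
\begin{cases}
2C_f/(T+2)&\text{for the score \eqref{eq:greedy},}\\
4C_f/(T+2)&\text{for the score \eqref{eq:fd}.}
\end{cases}
\]
\end{theorem}

The proof is in Appendix \ref{pf:main}. Put $T_\varepsilon=\max\{1,\lceil4C_f/\varepsilon\rceil-2\}$. For either score, $T_\varepsilon$ rounds give precision $\varepsilon$ with $O(\sqrt d\log\frac{C_f}{p\varepsilon})$ calls per round, the logarithm being read as at least $1$. This is \cite[Theorem 1]{HL}. The score \eqref{eq:greedy} needs only about half as many rounds, does not use $L$, and queries only feasible points.

\begin{remark}
We read \cite[Algorithm 2]{HL} with two corrections that its proof takes for granted. The printed step is $-e_i$ whatever the sign of the selected gradient component, and it must oppose that sign. The printed loop starts at $t=1$, and it must start at $t=0$, where $\gamma_0=1$ erases the initial error.
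\end{remark}

\subsection{Extension to Atomic Sets}

The proof for the score \eqref{eq:greedy} uses nothing about $\cD$ except that $\cD=\conv(\cA)$. The same text therefore proves the next statement, which contains \cite[Theorem 2]{HL}.

\begin{theorem}\label{thm:atoms}
With the score \eqref{eq:greedy}, Theorem \ref{thm:main} holds on the convex hull of any $N$ given points, with $\sqrt N$ in place of $\sqrt d$. On the simplex $\conv\{e_1,\dots,e_d\}$ it holds for both scores.
\end{theorem}

\section{Quantum Frank-Wolfe over Matrices}\label{sec:mat}

Now let $\cD=\{X\in\R^{d\times d}:\norm X_{\rm tr}\le1\}$. Write $M$ for the current gradient, $r$ for its rank, $\sigma_1\ge\sigma_2\ge\cdots$ for its singular values, and $F=\norm M_F\le\sqrt r\,\sigma_1$. Padding with zeros makes $d$ a power of two. Here $\tilde O$ hides logarithmic factors, including those in the failure probability.

\textbf{Access model.} As in \cite{HL}, the gradient is already stored in the quantum-readable data structure of \cite{KP17}, and we count only the time to compute the update direction.

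\begin{assumption}\label{as:matrix}
Let $M_i$ be row $i$ of $M$. The unitaries
\[
P:\ket{i,0}\mapsto\sum_j\frac{M_{ij}}{\norm{M_i}}\ket{i,j},\qquad
Q:\ket{0,j}\mapsto\sum_i\frac{\norm{M_i}}F\ket{i,j},
\]
their inverses and their controlled versions take time $\tilde O(1)$; a zero row may be assigned any unit vector. The numbers $F$ and $\sigma_1$ are known. A vector in $\R^d$ can be stored in time $\tilde O(d)$, after which its entries can be read and its state prepared in time $\tilde O(1)$.
\end{assumption}

This spells out the model of \cite{HL}. Their parameters are set from $\sigma_1$, their singular value estimation uses $F$ and controlled access, and the tomography they invoke \cite{KP20} stores a vector.

\textbf{Noisy power method.} We run the power method with unbiased estimates of the products. This plan is due to Chen, Gily\'en and de Wolf \cite{CGW}, who build on \cite{HP} and assume a spectral gap. Our estimator combines interference with a reference state \cite{KP20,CGW} and a randomized Hadamard transform \cite{AC}.

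\begin{lemma}[Unbiased product]\label{lem:prod}
Let $B$ be $M/\sigma_1$ or $M^\top/\sigma_1$, let $v$ be a unit vector, and let $m\ge d$. In time $\tilde O(mF/\sigma_1)$ one can output a positive multiple of $Bv+\xi$, where $\E\xi=0$ and $\E\ip{z,\xi}^2\le50/m$ for every unit vector $z$.
\end{lemma}

We then take second moments of the unnormalized iterate, as in analyses of Oja's algorithm \cite{Shamir,JJKNS}. For recent gap-free analyses of related iterations, see \cite{EN,GKTY}.

\begin{lemma}[Update direction]\label{lem:power}
For $0<\eta<\sigma_1$, one can find unit vectors $u,v$ with $u^\top Mv\ge\sigma_1-\eta$, with probability at least $1-\delta$, in time $\tilde O(dF\sigma_1/\eta^2)$.
\end{lemma}

\textbf{Convergence analysis.} Lemma \ref{lem:fw} now gives the following. The three proofs are in Appendices \ref{pf:prod}--\ref{pf:matrix}.

\begin{theorem}\label{thm:matrix}
Under Assumptions \ref{as:f} and \ref{as:matrix}, precision $\varepsilon$ on the nuclear norm ball is reached in $T_\varepsilon$ rounds with probability at least $1-p$. Each update direction has rank at most one and is computed in time $\tilde O(\sqrt r\,\sigma_1^2d/\varepsilon^2)$.
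\end{theorem}

The bounds in \cite[Theorems 3 and 4]{HL} are
\[
\tilde O\Big(\frac{r\sigma_1^3d}{(\sigma_1-\sigma_2)\varepsilon^2}\Big)
\qquad\text{and}\qquad
\tilde O\Big(\frac{\sqrt r\,\sigma_1^4d}{(1-\sigma_1)(\gamma'_{\min})^3\varepsilon^3}\Big).
\]
Ours implies the first because $\sigma_1-\sigma_2\le\sigma_1$. In the second, $\sigma_1<1$, and $\gamma'_{\min}\le\norm{M^\top Mb}\le\sigma_1^2$ for a unit starting vector $b$. Our round needs no computation unless $\varepsilon<2\sigma_1$, so ours implies the second as well.

\section{Conclusion and Future Work}\label{sec:end}

The $\sqrt d$ speedup over the $\ell_1$ ball follows from one convexity inequality, a telescoping sum and a fixed schedule of Grover runs. We have not revisited the latent group norms of \cite[Theorem 6]{HL}, whose atomic sets are in general infinite. It would be useful to have an equally direct rule, based on comparing values, for such sets.

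\appendix

\section{Extension to Lipschitz Objectives}\label{app:ext}

When a Lipschitz constant is known, Jordan's circuit \cite{Jordan} estimates the whole gradient at once, at the price of a larger quantum register. The following is the guarantee of \cite[Theorem 5]{HL}.

\begin{theorem}\label{thm:jordan}
In the setting of Theorem \ref{thm:main}, suppose that $f$ is $G$-Lipschitz on the $\ell_1$ ball. Then precision $\varepsilon$ is reached in $T_\varepsilon$ rounds with probability at least $1-p$, using two calls to $U_f$ per round and a grid register of $O(d\log(2dT_\varepsilon(1+G/\varepsilon)/p))$ qubits.
\end{theorem}

The proof, in Appendix \ref{pf:jordan}, compares the prepared state with an ideal one, as in \cite{GAW,HL}. A second moment takes the place of the quoted tail bound for phase estimation.

\section{Proof Details}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:fw}}\label{pf:fw}

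(a) In \eqref{eq:curv}, write $s-x=(s-x^*)+(x^*-x)$. Convexity gives $\ip{\nabla f(x),x^*-x}\le-h(x)$.

(b) Multiplying the hypothesis by $(t+1)(t+2)$ gives
\[
(t+1)(t+2)h_{t+1}-t(t+1)h_t\le2K\,\frac{t+1}{t+2}\le2K\,\frac{T+1}{T+2}.
\]
Sum over $0\le t<T$ and divide by $T(T+1)$. \qed

\subsection{Proof of Lemma \ref{lem:rot}}\label{pf:rot}

For $0<\theta<\pi/2$, write $\psi=\cos\theta\,b+\sin\theta\,g$ with unit vectors $b\in\ker\Pi$ and $g\in\operatorname{im}\Pi$. On the real plane they span, $W$ is the reflection in the line through $b$ followed by the reflection in the line through $\psi$. This is the rotation by $2\theta$, so $W^{(q-1)/2}\psi=\cos(q\theta)\,b+\sin(q\theta)\,g$. For $\theta=0$ and $\theta=\pi/2$ we have $W\psi=\psi$ and $W\psi=-\psi$, and the formula again holds. \qed

\subsection{Proof of Lemma \ref{lem:min}}\label{pf:min}

Let $\rho$ be the number of elements whose score is strictly smaller than that of $y$. It never increases. We show that stage $j$ is likely to turn $\rho<2^{j+1}$, which holds at the start of the first stage, into $\rho<2^j$.

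Consider a trial of stage $j$ made while $2^j\le\rho<2^{j+1}$. Here $\sin\theta=\sqrt{\rho/N}$. Since $\sin\theta\le\theta\le\frac\pi2\sin\theta$, the choice of $q_j$ gives
\[
\tfrac13\le q_j\theta\le\tfrac{\pi}{\sqrt2}<\pi-\tfrac13 .
\]
By Lemma \ref{lem:rot}, each of the $\rho$ better elements is observed with probability
\[
\frac{\sin^2(q_j\theta)}{\rho}\ge\frac{\sin^2(1/3)}{2^{j+1}}\ge\frac1{20\cdot2^j}.
\]
Observing any of the best $2^j$ of them, with ties ordered arbitrarily, makes $\rho<2^j$. Whatever happened earlier, this has probability at least $1/20$.

A stage that starts with $\rho<2^{j+1}$ therefore ends with $\rho<2^j$, except with probability $(19/20)^{n_j}\le\delta e^{-j-1}$. These bounds sum to less than $\delta$. If no stage fails, then $\rho=0$ at the end.

A Grover iteration computes and uncomputes $\phi$ once each, and checking the outcome takes one more evaluation. A trial thus costs $q_j$ evaluations, and the total is
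\[
1+\sum_jn_jq_j\le1+\sqrt N\sum_{j\ge0}2^{-j/2}\big(20j+21+20\ln(1/\delta)\big)=O\big(\sqrt N\log(2/\delta)\big).
\]
This proves the lemma. \qed

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:atoms}}\label{pf:main}

Lemma \ref{lem:min} gives the query count. With a union bound, it also shows that with probability at least $1-p$ every $s_t$ minimizes $\phi_t$. Assume this event. Since $x^*\in\conv(\cA)$, in each round some atom $\bar s$ satisfies $\ip{\nabla f(x_t),\bar s-x^*}\le0$.

For the score \eqref{eq:greedy}, minimality and Lemma \ref{lem:fw}(a) give
\[
h(x_{t+1})\le h((1-\gamma_t)x_t+\gamma_t\bar s)\le(1-\gamma_t)h(x_t)+\tfrac12\gamma_t^2C_f .
\]
Apply Lemma \ref{lem:fw}(b) with $K=C_f$.

For the score \eqref{eq:fd}, smoothness gives $|\phi_t(s)-\ip{\nabla f(x_t),s}|\le L\sigma_t/2$ for every atom $s$. Hence $\phi_t(s_t)\le\phi_t(\bar s)$ implies $\ip{\nabla f(x_t),s_t-x^*}\le L\sigma_t\le\gamma_tC_f/2$. Apply Lemma \ref{lem:fw}(a) to $s_t$, and then (b) with $K=2C_f$. \qed

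\medskip
This completes the proof of the main theorem. The remaining subsections concern the additional results only.

\subsection{Proof of Theorem \ref{thm:jordan}}\label{pf:jordan}

Put $\delta=p/T_\varepsilon$ and $\beta=\min\{1,\varepsilon/(8G)\}$. Let $m$ be the least power of two with $m\ge8d/(\delta\beta^2)$, and let $\lambda=\delta G/(Ldm^2)$. At the iterate $x$, compute $f$, apply a phase and uncompute. These two calls prepare
\[
m^{-d/2}\sum_{z\in\{0,\dots,m-1\}^d}e^{if(x+\lambda z)/(G\lambda)}\ket z .
\]
Let $\alpha=\nabla f(x)/G$. The ball is the closure of its interior, so $\norm\alpha_\infty\le1$. Up to a global phase, each phase above is within $L\lambda dm^2/(2G)=\delta/2$ of $\ip{\alpha,z}$. We may therefore replace the state by $\bigotimes_k\psi_k$, where $\psi_k=m^{-1/2}\sum_{z=0}^{m-1}e^{i\alpha_kz}\ket z$. This changes the probability of any event by at most $\delta/2$.

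Let $S\ket z=\ket{z-1\bmod m}$. The vectors $S\psi_k$ and $e^{i\alpha_k}\psi_k$ differ in at most one entry. Measuring $\psi_k$ in the Fourier basis yields an eigenvalue $\omega_k$ of $S$, and
\[
\E|\omega_k-e^{i\alpha_k}|^2=\norm{(S-e^{i\alpha_k})\psi_k}^2\le4/m .
\]
By Markov's inequality and a union bound, $|\omega_k-e^{i\alpha_k}|\le\beta$ for all $k$, except with probability $\delta/2$. In that case $|\arg\omega_k-\alpha_k|\le2\beta$, with no wraparound because $1+2\beta<\pi$.

Thus $g_k=G\arg\omega_k$ satisfies $\norm{g-\nabla f(x)}_\infty\le\varepsilon/4$. The atom $s$ minimizing $\ip{g,s}$ has $\ip{\nabla f(x),s-x^*}\le\ip{\nabla f(x)-g,s-x^*}\le\varepsilon/2$. With probability at least $1-p$ this holds in every round. By Lemma \ref{lem:fw}(a), the numbers $h_t=h(x_t)-\varepsilon/2$ then satisfy the hypothesis of (b) with $K=C_f$, so $h(x_{T_\varepsilon})\le\varepsilon$. \qed

\subsection{Proof of Lemma \ref{lem:prod}}\label{pf:prod}

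We use the following bound for a vector $\zeta$ of independent uniform signs, obtained by expanding the fourth power:
\begin{equation}\label{eq:fourth}
\E\ip{\zeta,a}^4\le3\norm a^4 .
\end{equation}

\emph{Amplification.} We have $\bra{i,0}P^\dagger Q\ket{0,j}=M_{ij}/F$. Apply $P^\dagger Q$ to $\ket{0,v}$; for the transpose, apply $Q^\dagger P$ to $\ket{v,0}$ and swap the registers. The component with second register $0$ is then $(\sigma_1/F)Bv$. Amplify it by Lemma \ref{lem:rot} with $q=\odd(F/\sigma_1)$. Since $\sin\theta\le1/q$, we have $q\theta\le\pi/2$. In the resulting state $\chi$ the component is $y=cBv$, where $\norm y\le1$ and
\[
c=\frac{\sigma_1}F\cdot\frac{\sin q\theta}{\sin\theta}\ge\frac{\sigma_1}F\cdot\frac{2q}\pi>\frac15 .
\]

\emph{Measurement.} Let $R=HD$, where $H$ is the orthogonal Hadamard matrix and $D$ is a random diagonal sign matrix. Let $\ket{+}$ be the uniform state on $d$ points. Prepare
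\[
\tfrac1{\sqrt2}\big(\ket0\,(R\otimes I)\chi+\ket1\ket{+,0}\big),
\]
apply a Hadamard gate to the first qubit, and measure everything. The outcome $(b,j,0)$ has probability $\frac14((Ry)_j+(-1)^bd^{-1/2})^2$. On this outcome record $Y=(-1)^b\sqrt d\,R^\top e_j$, and on outcomes with a nonzero last register record $Y=0$. Then, for a unit vector $z$,
\[
\E[Y\mid D]=y,\qquad\E[\ip{z,Y}^2\mid D]=\frac12+\frac d2\sum_j(Rz)_j^2(Ry)_j^2 .
\]
By \eqref{eq:fourth} and Cauchy--Schwarz, each summand has mean at most $3/d^2$. Hence $\E\ip{z,Y}^2\le2$.

Output the mean $\bar Y$ of $m$ runs with the same $D$, and put $\xi=(\bar Y-y)/c$. Given $D$ the runs are independent with mean $y$, so $\E\xi=0$ and $\E\ip{z,\xi}^2\le2/(c^2m)\le50/m$. The runs take time $\tilde O(mq)$. One fast Hadamard transform of the tallied outcomes computes $\bar Y$. \qed

\subsection{Proof of Lemma \ref{lem:power}}\label{pf:power}

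Set $n=\lceil8\sigma_1\ln(400d)/\eta\rceil$, $m=6400nd$ and $\tau=1/(128n)$. Let $B_k$ be $M/\sigma_1$ for even $k$ and $M^\top/\sigma_1$ for odd $k$. Draw $v_0$ uniformly from $\{\pm d^{-1/2}\}^d$. For $0\le k<n$, let $v_{k+1}$ be the normalization of the vector $B_kv_k+\xi_k$ from Lemma \ref{lem:prod}, or any unit vector if that vector is zero. Given the past, $\xi_k$ has mean zero and variance at most $\tau/d$ in each direction. The run takes time $\tilde O(nmF/\sigma_1)=\tilde O(dF\sigma_1/\eta^2)$.

\emph{Two moment bounds.} Let $z_0,z_1,\dots$ alternate between the right and left vectors of a top singular pair, so that $B_k^\top z_{k+1}=z_k$. By \eqref{eq:fourth} and the Paley--Zygmund inequality, $|\ip{z_0,v_0}|\ge1/(2\sqrt d)$ with probability at least $3/16$. Fix such a $v_0$, and define
\[
w_0=v_0,\qquad w_{k+1}=B_kw_k+\norm{w_k}\xi_k,\qquad\Delta_k=1-\norm{B_kv_k}^2\ge0 .
\]
Then $w_k=\norm{w_k}v_k$, and the conditional mean of $\norm{w_{k+1}}^2$ is at most $\norm{w_k}^2(1-\Delta_k+\tau)\le\norm{w_k}^2e^{\tau-\Delta_k}$. Hence, for $k\le n$,
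\[
\E\big[\norm{w_k}^2e^{\Delta_0+\dots+\Delta_{k-1}}\big]\le e^{k\tau}\le2 .
\]
The sequence $a_k=\ip{z_k,w_k}$ is a martingale with increments $\norm{w_k}\ip{z_{k+1},\xi_k}$, so
\[
\E(a_n-a_0)^2\le2n\tau/d=1/(64d).
\]
By Markov's inequality, each of the events
\[
\norm{w_n}^2e^{\sum_{k<n}\Delta_k}\le8,\qquad|a_n-a_0|\le\frac1{4\sqrt d},\qquad\sum_{k<n}\norm{\xi_k}^2\le1
\]
fails with probability at most $1/4$. When all three hold, $\norm{w_n}^2\ge a_n^2\ge1/(16d)$, and therefore
\begin{equation}\label{eq:sum}
\sum_{k<n}(\Delta_k+\norm{\xi_k}^2)\le\ln(128d)+1\le\ln(400d).
\end{equation}

\emph{A good step.} Put $\ell_k=1-\ip{v_{k+1},B_kv_k}\in[0,2]$. We claim that $\ell_k\le2(\Delta_k+\norm{\xi_k}^2)$. This is clear if $\Delta_k+\norm{\xi_k}^2\ge1$. Otherwise $\norm{\xi_k}<\norm{B_kv_k}$, so the inner product is positive. The point $B_kv_k$ lies within $\norm{\xi_k}$ of the line through $v_{k+1}$, which gives
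\[
1-\ell_k\ge(1-\ell_k)^2\ge1-\Delta_k-\norm{\xi_k}^2
\]
and proves the claim. By \eqref{eq:sum}, the $\ell_k$ average at most $\eta/(4\sigma_1)$, so at least half of them are at most $\eta/(2\sigma_1)$. Choose $k<n$ uniformly. Take $(u,v)=(v_{k+1},v_k)$ if $k$ is even and $(v_k,v_{k+1})$ if $k$ is odd. Then $u^\top Mv=\sigma_1(1-\ell_k)\ge\sigma_1-\eta/2$ with overall probability at least $\frac3{16}\cdot\frac14\cdot\frac12$.

\emph{Repetition.} Among $O(\log(2/\delta))$ independent runs, one produces such a pair, except with probability $\delta/2$. For each pair, a Hadamard test gives a random sign with mean $\bra{u,0}P^\dagger Q\ket{0,v}=u^\top Mv/F$. By Hoeffding's inequality, $\tilde O(F^2/\eta^2)$ tests estimate all the values $u^\top Mv$ within $\eta/4$, except with probability $\delta/2$. This fits in the time bound because $F\le d\sigma_1$. The pair with the largest estimate has $u^\top Mv\ge\sigma_1-\eta$. \qed

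\subsection{Proof of Theorem \ref{thm:matrix}}\label{pf:matrix}

Let $\eta=\varepsilon/2$. If $\sigma_1\le\eta$, take the direction $S=0$. Otherwise take $S=-uv^\top$, with $u,v$ from Lemma \ref{lem:power} for $\delta=p/T_\varepsilon$. Since $|\ip{M,X^*}|\le\sigma_1\norm{X^*}_{\rm tr}\le\sigma_1$, with probability at least $1-p$ every round has $\ip{M,S-X^*}\le\eta$. By Lemma \ref{lem:fw}(a), the numbers $h_t=h(X_t)-\eta$ satisfy the hypothesis of (b) with $K=C_f$. Hence $h(X_{T_\varepsilon})\le\eta+2C_f/(T_\varepsilon+2)\le\varepsilon$. The time bound follows from $F\le\sqrt r\,\sigma_1$. \qed

\end{document}
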